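# Distributed Optimization for Overparameterized Problems: The Exact Communication Constant and the Cost of Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $K$ agents hold $N$ samples in total and want to fit a model with $D\gg N$ parameters. Song et al. (2022) showed that, for linear regression, the number of bits exchanged need only grow logarithmically in $D$. We determine the complexity for a class of smooth nonlinear models. If the Jacobian has bounded condition number and normalized Lipschitz constant $h\le1$, then reducing the loss by a factor $\epsilon$ takes
$$\Theta\big(K(N\log(1/\epsilon)+hD)\big)$$
bits. We also find the leading constant. For every condition-number bound $\kappa\ge2$ and every $h$, the complexity is $(1+o(1))\frac{KN}{2}\log_2(1/\epsilon)$ as $\epsilon\to0$. The lower bounds allow shared randomness and unlimited interaction, and they hold even if each agent has a single sample.

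## 1 Introduction

An overparameterized model has far more parameters than training samples, so exchanging full gradients seems wasteful. Song et al. [2022] made this precise. For linear regression, their agents each transmit $O(\kappa^4N\log D\log(1/\epsilon))$ bits, where $\kappa$ is the condition number of the Gram matrix and further logarithmic factors in $\kappa$ are suppressed. They also treat one neural network architecture, in which they compress a single layer.

They complement this with a deterministic lower bound of $\Omega(KN\log(N/\epsilon))$. In its proof, however, *each* agent receives $N$ samples. In terms of the total sample count, the bound has no factor $K$. Moreover, the reduction reads off the optimal value of instances that need not admit zero loss, while the algorithm assumes zero loss and uses a shared random matrix. The following question therefore remains.

> **(Q)** Exactly how many bits are needed to interpolate $N$ distributed samples, and how nonlinear can the model be before this number depends on $D$?

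**Related Works.** The study of bit complexity in optimization goes back to Tsitsiklis and Luo [1987]. Korhonen and Alistarh [2021] prove randomized lower bounds proportional to $KD$. Each of their agents holds a full-rank quadratic, which corresponds to $N=KD$. Vempala et al. [2020] treat linear systems with integer data. The closest lower bound to our first one is that of Ghadiri et al. [2024]. They show that regression with multiplicative error and $L$-bit data in dimension $d$ needs $\widetilde\Omega(KdL)$ bits, under a restriction on the number of rounds. They also give a preconditioned method using $\widetilde O(Kd(L+\log\kappa)\log(1/\epsilon)+d^2L)$ bits.

Yue et al. [2023] combine shared random projections with acceleration, counting real numbers rather than bits. Up to logarithms, their results anticipate the linear case of our Theorem 4.1. Our algorithms also use differential quantization [Lin et al., 2022], quantized preconditioners [Alimisis et al., 2021], and random-subspace Gauss–Newton steps [Cartis et al., 2022] of varying dimension [Bellavia et al., 2025]. Lin et al. obtain sharp rate constants for classes of gradient methods with one worker and a free downlink.

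**Contributions.** Let $M(\kappa,h,\epsilon)$ be the randomized communication complexity, defined in Sections 2 and 3. Throughout, $\log$ has base 2, and $c,C,\epsilon_0$ are positive absolute constants, which we do not optimize.

**Main Theorem.** *Let $D\ge4000N$, $\kappa\ge2$ and $h\ge0$.*

**(i)** *For all $\epsilon\le\epsilon_0$,*
$$cK\Big(N\log\frac1\epsilon+\min\{h,1\}D\Big)\le M(\kappa,h,\epsilon)\le CK\sqrt\kappa\Big(N\log\frac1\epsilon+hD\Big).$$

**(ii)** *With all other parameters fixed,*
$$\lim_{\epsilon\to0}\frac{M(\kappa,h,\epsilon)}{\log(1/\epsilon)}=\frac{KN}{2}.$$

For linear regression ($h=0$), part (i) closes both the factor $K$ and the factor $\log D$ left by Song et al. For bounded $\kappa$ and $h\le1$, it shows that the dimension-free rate is attainable exactly when $h=O(N\log(1/\epsilon)/D)$. Part (ii) shows that conditioning, curvature and dimension all disappear from the leading term. We are not aware of earlier results that identify either the term $hD$ or this constant.

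We do not settle the dependence on $\kappa$ at moderate accuracy, or the dependence on $h$ when $h\gg1$.

## 2 The System Model

Agent $k$ holds a model $G_k:\mathbb R^D\to\mathbb R^n$ and labels $b_k\in\mathbb R^n$, where $n=N/K$ is a positive integer. Write $F_k=G_k-b_k$. Let $F:\mathbb R^D\to\mathbb R^N$ stack these maps, and let $J$ be its Jacobian. The problem is
$$\min_\theta\ f(\theta)=\frac12\sum_{k=1}^K\|F_k(\theta)\|^2=\frac12\|F(\theta)\|^2 .$$
Matrix norms are spectral norms. Let $\mathcal B_h$ be the ball of radius $10+3/\sqrt h$ about the origin, with $\mathcal B_0=\mathbb R^D$.

**Assumption 1.** *$\|F(0)\|\le1$, and $I\preceq J(\theta)J(\theta)^\top\preceq\kappa I$ on $\mathcal B_h$.*

**Assumption 2.** *$\|J(\theta)-J(\theta')\|\le h\|\theta-\theta'\|$ on $\mathcal B_h$.*

**Definition 1.** *The class $\mathcal C(\kappa,h)$ consists of the problems satisfying Assumptions 1 and 2. An $\epsilon$-solution is a point $\theta\in\mathbb R^D$ with $\|F(\theta)\|^2\le\epsilon$.*

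Conditions of this type are standard for overparameterized models [Oymak and Soltanolkotabi, 2019]. The unit constants are a normalization. Suppose the residual at $\theta^0$ is at most $r$, the singular values of $J$ are at least $\sigma$, and $J$ is $\beta$-Lipschitz. Passing to $\theta\mapsto F(\theta^0+r\theta/\sigma)/r$ gives
$$h=\beta r/\sigma^2 .$$
This is the Kantorovich parameter of Newton's method, and it is closely related to the lazy-training criterion of Chizat et al. [2019]. The class $\mathcal C(\kappa,0)$ is the full-row-rank regression problem of Song et al. It is contained in every $\mathcal C(\kappa,h)$.

## 3 Communication Complexity Lower Bounds for Randomized Algorithms

We use the coordinator model. Each agent has a two-way link to a coordinator, which holds no data, chooses the next link to use, and produces the output. All parties know the class parameters and share free randomness.

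The direction of the next bit on a link is determined by that link's history and the randomness, so silence carries no information. An agent's bits depend only on its data, its link's history and the randomness. All maps are measurable.

**Definition 2.** *$M(\kappa,h,\epsilon)$ is the least worst-case number of bits, over all links and in both directions, of a protocol that returns an $\epsilon$-solution with probability at least $2/3$ on every problem in $\mathcal C(\kappa,h)$.*

The first bound uses only linear problems.

**Theorem 3.1.** *If $D\ge4000N$, $\kappa\ge2$ and $0<\epsilon<1$, then*
$$M(\kappa,h,\epsilon)\ge M(2,0,\epsilon)\ge\frac{KN}{2}\log\frac1\epsilon-CKN .$$

Thus the average link carries enough bits to describe all $N$ residuals, although its agent owns only $N/K$ of them.

The proof, in Appendix A, rests on a tradeoff. Fix the conversation on one link. If the possible outputs still vary in many directions, the agent's data must be nearly orthogonal to all of those directions. If they vary in few directions, the other agents' data must admit a solution in a small set. One determinant measures both effects, and it cancels when the two probabilities are multiplied.

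The second bound, proved in Appendix B, shows that curvature brings back the dimension.

**Theorem 3.2.** *If $D\ge4000N$, $\kappa\ge2$ and $\epsilon\le1/4$, then*
$$M(\kappa,h,\epsilon)\ge c\min\{h,1\}KD-K .$$
*This holds even if the coordinator's messages are free.*

For small enough $\epsilon_0$, Theorem 3.1 gives $M\ge\frac14KN\log(1/\epsilon)\ge K$. Combining this with Theorem 3.2 yields the lower bound in part (i) of the Main Theorem.

## 4 Algorithms Attaining the Lower Bounds

### 4.1 Upper Bounds for $\mathcal C(\kappa,h)$

Restricting a Gauss–Newton step to a random subspace of dimension about $pD$ lengthens it by about $p^{-1/2}$. At residual $R$, the linearization error is then about $hR^2/p$. So $p$ should be of order $hR$, and the subspace can shrink with the residual until its dimension is of order $N$.

The linear subproblems are solved by the following subroutine, constructed in Appendix C.1.

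**Lemma 4.1.** *Let $P\in\mathbb R^{N\times H}$, with $H\ge N$, and $r\in\mathbb R^N$ be split by rows among the agents. Suppose $\|r\|\le R$ and all $N$ singular values of $P$ lie in $[s_0,1]$, where $R$ and $s_0>0$ are known. There is a protocol of expected cost $O(KH/s_0)$ that gives all parties the same vector $z$ such that, with probability at least $15/16$,*
$$\|Pz+r\|\le R/8,\qquad\|z\|\le9R/(8s_0).$$

---

**Algorithm 1** Gauss–Newton with Shrinking Random Subspaces

Start from $\theta=0$ and $R=1$, and put $\Sigma=\frac32\sqrt\kappa$. While $R^2>\epsilon$:

1. `Choose:` Set $\eta=1/\max\{1,50hR\}$, $\ p=\max\{N/D,\min\{1,50hR\}\}$ and $H=\lceil64pD\rceil$.
2. `Sketch:` Draw a fresh shared $B\in\mathbb R^{H\times D}$ with independent $\mathcal N(0,1/H)$ entries.
3. `Solve:` Apply Lemma 4.1 to $P=J(\theta)B^\top/\Sigma$ and $r=F(\theta)$, with $s_0=1/(3\sqrt\kappa)$. Put $\Delta=B^\top z/\Sigma$.
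4. `Check:` Agent $k$ sends $c_k=\lceil64K\|P_kz+r_k\|^2/R^2\rceil$ in unary. The coordinator accepts if $\sum_kc_k\le4K$ and $\|\Delta\|\le5R/\sqrt p$. Otherwise all parties return to step 2.
5. `Update:` Set $\theta\leftarrow\theta+\eta\Delta$ and $R\leftarrow(1-\eta/2)R$.

An attempt (steps 2–4) is aborted and restarted once it has used $CKH\sqrt\kappa$ bits, for a large constant $C$. To allow this, the coordinator precedes each bit by a continue/abort flag.

---

**Theorem 4.1.** *Let $\epsilon\le1/2$. On every problem in $\mathcal C(\kappa,h)$, Algorithm 1 terminates almost surely, and all parties then hold the same $\epsilon$-solution. This solution has norm at most $10+2.5/\sqrt h$. The expected number of bits is*
$$O\big(K\sqrt\kappa\,(N\log(1/\epsilon)+hD)\big).$$

The proof is in Appendix C.2. Stopping at three times the bound on the expected cost gives the upper bound in part (i) of the Main Theorem.

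### 4.2 Attaining the Exact Constant

Close to a solution, one coarse copy of the sketched Jacobian serves for all remaining steps. After it has been shared, only residuals need to be sent.

---

**Algorithm 2** Residual Exchange with a Shared Preconditioner

Put $\ell=\log(1/\epsilon)$, $\ b=\lceil\sqrt\ell\,\rceil$, $\ \delta=2^{-b}$ and $R_0=\delta/(144(1+hD/N))$.

1. `Warm up:` Use Algorithm 1 to find $\bar\theta$ with $\|F(\bar\theta)\|\le R_0$. Give up after ten times the bound on its expected cost.
2. `Share:` Draw $B$ as above with $H=64N$, and let $P=J(\bar\theta)B^\top$. Give all parties a rounded matrix $\widetilde P$ with entrywise error at most $\delta/(128N)$, clipping entries to $[-\Sigma,\Sigma]$.
3. `Refine:` Start from $\theta=\bar\theta$ and $R=R_0$, and repeat the following $\lceil\ell/(2b)\rceil$ times.
   - Round each entry of $F(\theta)$ within $[-R,R]$ to accuracy $\delta R/(4\sqrt N)$, obtaining $q$.
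   - Each agent sends its $n$ entries of $q$ and receives the other $N-n$.
   - Set $\theta\leftarrow\theta-B^\top\widetilde P^+q$ and $R\leftarrow\delta R$, where $^+$ denotes the pseudoinverse.

---

**Theorem 4.2.** *For $\epsilon\le1/2$ and $\ell=\log(1/\epsilon)$,*
$$M(\kappa,h,\epsilon)\le\frac{KN}2\,\ell+CK\Big(N(N+\sqrt\kappa)\sqrt\ell+N^2\log(2N\kappa)+\sqrt\kappa\,hD\Big).$$

The proof is in Appendix D. Together with Theorem 3.1, it establishes part (ii) of the Main Theorem.

### 4.3 Two Special Cases

**The Case of Linear Regression with a Norm Constraint.** Every problem in $\mathcal C(\kappa,0)$ has an exact solution of norm at most 1. A dimension-free protocol must nevertheless return much longer vectors.

**Corollary 4.1.** *Fix $\kappa\ge2$, and let $D\ge4000N$, $\epsilon\le\epsilon_0$ and $\rho\ge20$. On $\mathcal C(\kappa,0)$, finding an $\epsilon$-solution of norm at most $\rho$ takes $\Theta\big(K(N\log(1/\epsilon)+D/\rho^2)\big)$ bits.*

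For the upper bound, run Algorithm 1 with $h=36/\rho^2$. The lower bound is proved at the end of Appendix B.

**The Case of Pyramidal Neural Networks.** Song et al. study networks with $O_0=X$, hidden layers $O_l=a(O_{l-1}W_l)$ for $l<L$, and outputs $O_L=O_{L-1}W_L\in\mathbb R^N$. The activation satisfies $a(0)=0$ and $0<\nu\le a'\le1$. Their bound grows with the number of weights in layers $3,\dots,L$. This dependence can be removed.

**Corollary 4.2.** *Let $L\ge3$ and $\epsilon\le1/2$, and let the labels satisfy $\|y\|\le r$. Suppose the common initial $W_1$ gives $\sigma^2I\preceq O_1O_1^\top\preceq\kappa\sigma^2I$, with $r,\sigma,\kappa$ known. Then weights with $\|O_L-y\|^2\le\epsilon r^2$ can be found with expected total communication*
$$O\big(KN\sqrt\kappa\,(\log(1/\epsilon)+L\log(1/\nu))\big).$$

*Proof.* Keep $W_1$, and set $W_2=we_1^\top$ and $W_l=e_1e_1^\top$ for $l\ge3$, with basis vectors of the appropriate sizes. Then $O_L=\psi(O_1w)$, where $\psi$ is the $(L-2)$-fold composition of $a$. This map is a 1-Lipschitz bijection of $\mathbb R$, and $\|\psi^{-1}(y)\|\le\nu^{-(L-2)}r$. Each agent inverts its own labels. Apply Theorem 4.1 to $O_1w=\psi^{-1}(y)$ with relative accuracy $\epsilon\nu^{2(L-2)}$. ∎

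This protocol minimizes the same training loss, but it does not imitate gradient descent on the later layers.

## A The Proof of Theorem 3.1

In both lower bounds we extend the protocol to inputs outside the class. Undefined messages are set to zero, and the coordinator stops when the bit budget is used up.

### A.1 Useful Lemmas

We write $\gamma$ for standard Gaussian measure in any dimension.

**Lemma A.1** [Davidson and Szarek, 2001]. *Let $Z$ be an $r\times d$ standard Gaussian matrix and let $t\ge0$. The inequality $\|Z\|\le\sqrt d+\sqrt r+t$ fails with probability at most $e^{-t^2/2}$. If $r\le d$, the same holds for $s_{\min}(Z)\ge\sqrt d-\sqrt r-t$.*

Taking $t=4$ shows that if $d\ge3600r$, then with probability at least $0.99$,
$$\text{all singular values of }1.2Z/\sqrt d\text{ lie in }[1.1,1.3].\tag{1}$$
Also, for fixed $v\ne0$ and $t>0$, Markov's inequality gives
$$\Pr\big(\|Zv\|\le t\sqrt d\big)\le e^{d/2}\,\mathbb Ee^{-\|Zv\|^2/(2t^2)}=e^{d/2}\Big(1+\frac{\|v\|^2}{t^2}\Big)^{-r/2}\le e^{d/2}\Big(\frac t{\|v\|}\Big)^r.\tag{2}$$

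The next lemma is the core of the proof. Its first step is dependent random choice [Fox and Sudakov, 2011]. Its second step uses the symmetry argument for leverage scores of Cohen et al. [2015].

**Lemma A.2.** *Let $A$ be an $N\times d$ standard Gaussian matrix with $d\ge N$. Split it into a block $X$ of $n\ge1$ rows and the remaining block $Y$, and let $a$ be a designated row of $X$. Let $\mathcal S,\mathcal T$ be measurable sets, and let $u=u(Y)$ be a measurable unit vector. For $\delta>0$, let $E$ be the event*
$$X\in\mathcal S,\quad Y\in\mathcal T,\quad|\langle a,u\rangle|\le\delta,\quad\|Au\|\le\delta\sqrt d,\quad\|A\|\le3\sqrt d .$$
*With $m=4d$ and $C_1=256e^3$,*
$$\Pr(E)^{m+1}\le\big(\gamma(\mathcal S)\gamma(\mathcal T)\big)^m\,C_1^d\,\delta^N .$$

*Proof.* If $\delta>1/4$, then $C_1^d\delta^N\ge1$, and the claim follows from $\Pr(E)\le\gamma(\mathcal S)\gamma(\mathcal T)$. Assume $\delta\le1/4$.

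**Step 1: Independent copies.** Let $Y_0,\dots,Y_m$ be independent copies of $Y$, independent of $X$, and put $u_j=u(Y_j)$. Let $E^*$ be the event that $(X,Y_j)\in E$ for every $j$. The function $\Pr(E\mid X)$ vanishes outside $\mathcal S$, so Hölder's inequality gives
$$\Pr(E)^{m+1}\le\gamma(\mathcal S)^m\,\mathbb E\big[\Pr(E\mid X)^{m+1}\big]=\gamma(\mathcal S)^m\Pr(E^*).\tag{3}$$

**Step 2: An ellipsoid that captures $u_0$.** Define
$$\Lambda=\delta^2I+\sum_{j=1}^mu_ju_j^\top,\qquad\mathcal E=\{v:v^\top\Lambda^{-1}v\le1\},\qquad V=\det(\Lambda/\delta^2)^{1/2}.$$
The $m+1$ numbers $u_j^\top(\Lambda+u_0u_0^\top)^{-1}u_j$ are nonnegative and sum to at most $d$. Hence at least half of them are at most $1/2$.

The number with $j=0$ equals $t/(1+t)$, where $t=u_0^\top\Lambda^{-1}u_0$. So it is at most $1/2$ exactly when $u_0\in\mathcal E$. Since $E^*$ is invariant under permutations of the $Y_j$,
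$$\Pr(E^*)\le2\Pr(E^*,\,u_0\in\mathcal E).\tag{4}$$

**Step 3: Three independent events.** Condition on $Y_1,\dots,Y_m$, which must all lie in $\mathcal T$. The event on the right of (4) implies the following three events. They are conditionally independent because they concern disjoint sets of rows.

(a) The row $a$ satisfies $\sum_{j=1}^m\langle a,u_j\rangle^2\le m\delta^2$. This has probability at most
$$e^{m/2}\,\mathbb E\exp\Big(-\frac1{2\delta^2}\sum_{j=1}^m\langle a,u_j\rangle^2\Big)=\frac{e^{2d}}V .$$

(b) The other rows $X'$ of $X$ satisfy $\|X'u_1\|\le\delta\sqrt d$. By (2), this has probability at most $e^{d/2}\delta^{n-1}$.

(c) We have $\|Y_0\|\le3\sqrt d$, $\ u_0\in\mathcal E$ and $\|Y_0u_0\|\le\delta\sqrt d$.

To bound the probability of (c), consider the random set
$$U=\{v\in2\mathcal E:\ \|v\|\ge1/4,\ \|Y_0v\|\le4\delta\sqrt d\}.$$
Let $v_\delta$ be the volume of a ball of radius $\delta$, so that $\mathrm{vol}(\mathcal E)=Vv_\delta$. By (2) and Fubini's theorem,
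$$\mathbb E\,\mathrm{vol}(U)\le2^dVv_\delta\,e^{d/2}(16\delta)^{N-n}.$$
The ellipsoid $\mathcal E$ contains the ball of radius $\delta$ about the origin. Hence, on (c), $U$ contains the ball of radius $\delta$ about $tu_0$ for every $t\in[1/2,1]$. At least $1/(4\delta)$ of these balls have disjoint interiors, so $\mathrm{vol}(U)\ge v_\delta/(4\delta)$. By Markov's inequality, (c) has probability at most
$$4\delta\cdot2^dVe^{d/2}(16\delta)^{N-n}.$$

When the three bounds are multiplied, $V$ cancels and the exponents of $\delta$ add up to $N$. Therefore
$$\Pr(E^*)\le\gamma(\mathcal T)^m\cdot8(2e^3)^d\,16^{N-n}\delta^N\le\gamma(\mathcal T)^mC_1^d\delta^N .$$
Substituting into (3) proves the lemma. ∎

### A.2 Proof of the Theorem

**Step 1: The hard distribution.** Put $d=4000N$. Let $A=[A',a']$ be an $N\times d$ standard Gaussian matrix with last column $a'$, and give each agent $n$ rows. Let $w$ denote the first $d-1$ coordinates of $\theta$, and set
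$$F(\theta)=\frac{1.2}{\sqrt{d-1}}A'w+\frac{a'}{10\sqrt N}.$$
With probability at least $0.98$, (1) holds for $A'$ and $\|a'\|\le10\sqrt N$. In that case the problem belongs to $\mathcal C(2,0)$, and $\|A\|\le3\sqrt d$.

Take a protocol of cost $M$. Let $\mathcal G$ be the event that these properties hold and the output is an $\epsilon$-solution. By averaging, we can fix the protocol's randomness so that $\Pr(\mathcal G)\ge1/2$.

From the output, form the vector $\big(1.2w/\sqrt{d-1},\ 1/(10\sqrt N)\big)$, and let $u$ be its normalization. With $\delta=10\sqrt\epsilon$,
$$\|Au\|\le\delta\sqrt N\quad\text{on }\mathcal G.\tag{5}$$

**Step 2: One link.** Fix an agent $k$ with block $X$, and let $Y$ contain the other rows. Let $M_k$ be the number of bits on its link. For a bit string $\pi$, define two sets:

- $\mathcal S_\pi$ contains the $X$ for which agent $k$ sends its bits of $\pi$ when given the coordinator's bits of $\pi$.
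- $\mathcal T_\pi$ contains the $Y$ for which the other parties, given agent $k$'s bits of $\pi$, halt with exactly $\pi$ on this link.

By induction on the bits, the final string on the link is $\pi$ exactly when $(X,Y)\in\mathcal S_\pi\times\mathcal T_\pi$. These rectangles are disjoint, and on each of them $u$ depends only on $Y$.

Let $a_i$ be a row of agent $k$, and let $t\ge0$. There are fewer than $2^{\beta+1}$ strings of length at most $\beta$. Apply Lemma A.2 with $2^t\delta$ in place of $\delta$, and then Hölder's inequality:
$$\begin{aligned}\Pr\big(\mathcal G,\ |\langle a_i,u\rangle|\le2^t\delta,\ M_k\le\beta\big)&\le\sum_{|\pi|\le\beta}\big(\gamma(\mathcal S_\pi)\gamma(\mathcal T_\pi)\big)^{\frac m{m+1}}\big(C_1^d2^{tN}\delta^N\big)^{\frac1{m+1}}\\&\le\big(2^{\beta+1}C_1^d2^{tN}\delta^N\big)^{\frac1{m+1}}.\end{aligned}$$
Put $\beta_0=N\log(1/\delta)-d\log C_1-1$ and $\lambda=N+m+1$. For $\beta=\beta_0-\lambda t$, the last expression equals $2^{-t}$.

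**Step 3: All links.** By (5), on $\mathcal G$ at most a fraction $4^{-t}$ of the rows have $|\langle a_i,u\rangle|>2^t\delta$. Every agent has the same number of rows, so averaging over $i$ gives
$$\frac1K\sum_k\Pr(\mathcal G,\ M_k\le\beta_0-\lambda t)\le2^{-t}+4^{-t}.$$
Integrate over $t\ge0$ and use $\sum_kM_k\le M$:
$$\Pr(\mathcal G)\Big(\beta_0-\frac MK\Big)\le\frac1K\sum_k\mathbb E\big[\mathbf 1_{\mathcal G}(\beta_0-M_k)_+\big]\le3\lambda .$$
Hence $M\ge K(\beta_0-6\lambda)=\frac{KN}2\log(1/\epsilon)-O(KN)$. ∎

## B The Proof of Theorem 3.2

**Step 1: The hard distribution.** Let $N-K$ of the residuals, $n-1$ per agent, equal distinct coordinates of $\theta$. Let $w\in\mathbb R^d$ collect the other $d=D-N+K$ coordinates. Put $h'=\min\{h,1\}/130$. The remaining residual of agent $k$ is
$$\varphi_k(w)=\frac{1.2}{\sqrt d}\langle g_k,w\rangle-\frac1{\sqrt K}\Big(1+\frac{h'}2\|w\|^2\Big),$$
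where the $g_k$ are independent standard Gaussian vectors.

Clearly $\|F(0)\|=1$. If $Z$ has rows $g_k$, the Jacobian of $\varphi$ is $1.2Z/\sqrt d-h'\mathbf 1w^\top/\sqrt K$, which is $h'$-Lipschitz. On $\mathcal B_h$, its second term has norm at most $0.1$. By (1), the problem belongs to $\mathcal C(2,h)$ with probability at least $0.99$. Fix the protocol's randomness so that it succeeds with probability at least $1/2$.

**Step 2: A solution is correlated with the sum of the rows.** Put $g=\sum_kg_k$. Success implies $K^{-1/2}\sum_k\varphi_k(w)\ge-1/2$. Thus
$$\frac{1.2}{\sqrt{dK}}\langle g,w\rangle\ge\frac12+\frac{h'}2\|w\|^2\ge\sqrt{h'}\,\|w\|,\tag{6}$$
and $w\ne0$. Let $u=w/\|w\|$, or a fixed unit vector if $w=0$. Then
$$\mathbb E\langle g,u\rangle^2\ge h'dK/3.\tag{7}$$

**Step 3: Correlation costs bits.** Suppose the agents send at most $M$ bits in total. These bits determine the whole transcript $\Pi$, so $\Pi$ takes at most $2^M$ values.

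We use the product structure of transcripts, as is standard in distributed estimation [Braverman et al., 2016]. The inputs producing $\Pi$ form a product $\mathcal S_1\times\dots\times\mathcal S_K$, so the $g_k$ are independent given $\Pi$. Put $\ell_k=\ln(1/\gamma(\mathcal S_k))$. Then $\mathbb E\sum_k\ell_k$ is the entropy of $\Pi$ in nats, which is at most $M\ln2$.

For any unit vector $v$ determined by $\Pi$, Jensen's inequality gives
$$\mathbb E[\langle g_k,v\rangle^2\mid\Pi]\le4\ln\mathbb E[e^{\langle g_k,v\rangle^2/4}\mid\Pi]\le4\ln(\sqrt2\,e^{\ell_k})\le4\ell_k+2 .$$
In particular, $\mu_k=\mathbb E[g_k\mid\Pi]$ satisfies $\|\mu_k\|^2\le4\ell_k+2$. For $j\ne k$, conditional independence gives $\mathbb E\langle\mu_j,\mu_k\rangle=\mathbb E\langle g_j,g_k\rangle=0$. Consequently,
$$\mathbb E\langle g,u\rangle^2\le\mathbb E\Big\|\sum_k\mu_k\Big\|^2+\sum_k\mathbb E\,\mathrm{Var}(\langle g_k,u\rangle\mid\Pi)\le2\sum_k\mathbb E(4\ell_k+2)\le6M+4K.\tag{8}$$
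Comparing (7) and (8) gives $M\ge h'dK/18-K$. Since $d\ge D/2$, the theorem follows. ∎

**The lower bound in Corollary 4.1.** Use the same distribution with $h'=0$. If the output is an $\epsilon$-solution of norm at most $\rho$, the first inequality in (6) gives $\langle g,u\rangle\ge\sqrt{dK}/(2.4\rho)$. Then (8) yields $M\ge cKD/\rho^2-K$. Combine this with Theorem 3.1. ∎

## C The Proof of Theorem 4.1

### C.1 Proof of Lemma 4.1

Put $T=\lceil32/s_0\rceil$ and $\tau=R/(256\sqrt H)$. Here, rounding to a grid means rounding each coordinate independently, and without bias, to a neighboring grid point. All the sequences below are zero at times $-1$ and $0$.

For $t=0,\dots,T-1$, agent $k$ computes
$$x^k_{t+1}=2x^k_t-x^k_{t-1}-P_k^\top\big(P_k(2\hat x_t-\hat x_{t-1})+r_k\big).$$
It rounds $x^k_{t+1}$ to $q^k_{t+1}\in(\tau/\sqrt K)\mathbb Z^H$ and sends $q^k_{t+1}-2q^k_t+q^k_{t-1}$. The coordinator recovers $\sum_kq^k_{t+1}$, rounds it to $\hat x_{t+1}\in\tau\mathbb Z^H$, and sends $\hat x_{t+1}-\hat x_t$ to every agent. The output is $z=\frac1T\sum_{t=1}^T\hat x_t$.

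In grid units, every message is an integer vector $v$. It is sent in signed unary, using at most $2H+\|v\|_1$ bits.

Let $x_t=\sum_kx^k_t$ and $e_t=\hat x_t-x_t$. Given the past, $e_t$ has mean zero and covariance at most $\tau^2I$. Both $x_t$ and $x^*=-P^+r$ lie in the row space of $P$.

Fix a right singular vector with singular value $s\in[s_0,1]$. Let $\xi_t$ and $\zeta_t$ be the components of $x_t-x^*$ and $e_t$ along it. Summing the agents' recursions gives
$$\xi_{t+1}=(1-s^2)(2\xi_t-\xi_{t-1})-s^2(2\zeta_t-\zeta_{t-1}).\tag{9}$$
Put $\alpha=\sqrt{1-s^2}$. The characteristic roots are $\omega=\alpha^2+i\alpha s$ and $\bar\omega$, with $|\omega|=\alpha$ and $|1-\omega|=s$.

**Step 1: The noiseless sequence.** Let $\tilde x_t$ be the sequence obtained when all $e_t$ vanish. Its components in (9) are $\xi_0\,\mathrm{Re}(\omega^t)$ for $t\ge0$. Summed over the singular directions, $\sum s^2\xi_0^2=\|r\|^2$. Therefore
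$$\|P\tilde x_t+r\|\le R,\qquad\|\tilde x_{t+1}-\tilde x_t\|\le R.\tag{10}$$
Moreover, $|\frac1T\sum_{t=1}^T\omega^t|\le2/(Ts)\le1/16$. So the average $\bar x=\frac1T\sum_{t=1}^T\tilde x_t$ satisfies
$$\|P\bar x+r\|\le\frac R{16},\qquad\|\bar x\|\le\frac{17}{16}\|x^*\|\le\frac{17R}{16s_0}.\tag{11}$$

**Step 2: The noise.** The impulse response of (9) is $\phi_j=\sum_{i=0}^j\omega^i\bar\omega^{j-i}$. For $s<1$ it equals $\mathrm{Im}(\omega^{j+1})/\mathrm{Im}\,\omega$, so $|\phi_j|\le\alpha^j/s$. For $s=1$ we have $\phi_0=1$, and all other terms vanish. In both cases $\sum_js^4\phi_j^2\le1$.

The noise contributes $-s^2\sum_{j=0}^t\phi_j(2\zeta_{t-j}-\zeta_{t-j-1})$ to $\xi_{t+1}$. The $\zeta_t$ are uncorrelated, with variance at most $\tau^2$. By the triangle inequality, this contribution has $L^2$ norm at most $3\tau$. Hence
$$\big(\mathbb E\|\hat x_t-\tilde x_t\|^2\big)^{1/2}\le3\tau\sqrt N+\tau\sqrt H\le R/64.\tag{12}$$
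The same bound holds for $z-\bar x$. So $\|z-\bar x\|\le R/16$ with probability at least $15/16$. Together with (11), this proves both accuracy claims.

**Step 3: The cost.** Let $y_t=P(2\hat x_t-\hat x_{t-1})+r$, with blocks $y_{t,k}$. By (10) and (12), $\mathbb E\|y_t\|\le4R$ and $\mathbb E\|\hat x_{t+1}-\hat x_t\|\le2R$.

Agent $k$'s message is $-P_k^\top y_{t,k}$ plus a second difference of rounding errors. In grid units, its $\ell_1$ norm is at most $4H+\sqrt{HK}\,\|y_{t,k}\|/\tau$. By Cauchy–Schwarz, the sum over $k$ is at most $4KH+256KH\|y_t\|/R$.

Each reply has expected $\ell_1$ norm at most $2R\sqrt H/\tau=512H$. Thus each of the $T$ iterations costs $O(KH)$ bits in expectation. ∎

### C.2 Proof of the Theorem

**Step 1: The iterates stay in $\mathcal B_h$.** Call a step *damped* if $50hR>1$. In a damped step $p=1$, so the step has length at most $5\eta R$. This is ten times the decrease in $R$. Hence the damped steps have total length at most 10.

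For $h>0$, an undamped step has length at most $5R/\sqrt{50hR}=\sqrt{R/(2h)}$, and it halves $R$. These steps have total length at most $(2h)^{-1/2}/(1-2^{-1/2})<2.5/\sqrt h$. For $h=0$ there is nothing to check.

**Step 2: The bound $\|F(\theta)\|\le R$ is preserved.** Acceptance implies $\|F(\theta)+J(\theta)\Delta\|\le R/4$. Since $50h\eta R\le p$, Assumption 2 gives
$$\|F(\theta+\eta\Delta)\|\le(1-\eta)R+\frac{\eta R}4+\frac h2\cdot\frac{25\eta^2R^2}p\le\Big(1-\frac\eta2\Big)R .$$

**Step 3: An attempt is accepted with probability at least $1/2$.** Let $Q\in\mathbb R^{D\times N}$ have orthonormal columns spanning the row space of $J(\theta)$. Apply Lemma A.1 to $\sqrt H(BQ)^\top$ and to $\sqrt HB$, with $t=\frac38\sqrt H\ge3$. Since $N/H\le1/64$ and $D/H\le1/(64p)$, with probability at least $1-3e^{-9/2}>0.96$,
$$\text{the singular values of }J(\theta)B^\top\text{ lie in }[\tfrac12,\Sigma],\qquad\|B\|\le\tfrac32p^{-1/2}.\tag{13}$$

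On this event Lemma 4.1 applies. When its conclusion holds, $\sum_kc_k\le2K$ and $\|\Delta\|\le\frac{27}8R/\sqrt p$, so the check passes. With probability at least $9/10$, the subroutine uses at most ten times its expected-cost bound, which is within the cap. The attempt is therefore accepted with probability at least $0.96\,(1-\frac1{16}-\frac1{10})>\frac12$.

**Step 4: The cost.** By the cap and Step 3, one update costs $O(K\sqrt\kappa\,pD)$ bits in expectation.

Each damped step lowers $R$ by $1/(100h)$, so there are at most $100h$ of them, each with $pD=D$. There are at most $\lceil\frac12\log(1/\epsilon)\rceil$ undamped steps. In these, $pD\le N+50hRD$ and $R$ halves each time. The sum of $pD$ over all updates is thus $O(N\log(1/\epsilon)+hD)$. ∎

## D The Proof of Theorem 4.2

With probability at least $0.9\cdot0.96>2/3$, the warm-up finishes and (13) holds at $\bar\theta$ with $p=N/D$. We show that Algorithm 2 succeeds on this event.

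**Step 1: Correctness.** No entry of $P$ is clipped. Bounding by the Frobenius norm gives $\|\widetilde P-P\|\le\delta/16$. Hence $\widetilde P$ has full row rank and $\|\widetilde P^+\|\le3$.

Suppose that $\|F(\theta)\|\le R$ has held up to and including the current step. Then $\|q-F(\theta)\|\le\delta R/4$ and $\|\widetilde P^+q\|\le4R$. The step $\Delta=-B^\top\widetilde P^+q$ has length at most $6R\sqrt{D/N}$.

Since $\delta\le1/2$, all iterates up to and including $\theta+\Delta$ lie within $12R_0\sqrt{D/N}$ of $\bar\theta$. For $h>0$ this distance is at most $1/(24\sqrt h)$. By the norm bound in Theorem 4.1, these iterates lie in $\mathcal B_h$.

Next,
$$F(\theta)+J(\bar\theta)\Delta=(F(\theta)-q)+(\widetilde P-P)\widetilde P^+q$$
has norm at most $\delta R/2$. By Assumption 2,
$$\|F(\theta+\Delta)-F(\theta)-J(\bar\theta)\Delta\|\le h\cdot12R_0\sqrt{D/N}\cdot6R\sqrt{D/N}\le\delta R/2 .$$
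Thus $\|F(\theta+\Delta)\|\le\delta R$, which continues the induction. After $\lceil\ell/(2b)\rceil$ steps, the residual is at most $2^{-\ell/2}=\sqrt\epsilon$.

**Step 2: The cost.** Since $N\log(1+hD/N)=O(hD)$, the warm-up uses $O(K\sqrt\kappa(Nb+hD))$ bits. Sharing $\widetilde P$ uses $O(KN^2(b+\log(2N\kappa)))$ bits.

In each refinement step, exactly $N$ entries cross each link, and each entry takes $b+O(\log2N)$ bits. The refinement therefore uses
$$KN\big(b+O(\log2N)\big)\Big\lceil\frac\ell{2b}\Big\rceil\le\frac{KN}2\,\ell+O\big(KN\sqrt\ell\,\log2N\big)$$
bits. Adding the three costs proves the theorem. ∎
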